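# The Running Time of Finding Stationary Points: A Tight Conditional Barrier at ε^(−4/3)

Claude

*Autonomous unpublished manuscript*

## Abstract

If the $p$-th derivative of a non-convex function is Lipschitz, an $\varepsilon$-stationary point can be found with $O(\varepsilon^{-(p+1)/p})$ oracle calls. This exponent tends to $1$ as $p$ grows. We study the corresponding exponent for *running time*, when the algorithm is given the code of the function and polynomial factors in the dimension and code size are free.

Assuming the randomized Strong Exponential Time Hypothesis and the subexponential hardness of Learning with Errors, we determine this exponent for every $p$. It is $2$ for $p=1$, $3/2$ for $p=2$, and $4/3$ for **all** $p\ge3$. The lower bound $4/3$ holds already for explicit quartic polynomials. For $p\geq2$, second-order stationary points have the same exponents. Under these assumptions, access to the code does not improve the rates of gradient descent and cubic regularization, and the rates of tensor methods of order four and above cannot be attained in running time.

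The matching upper bound is unconditional. When the third derivative is Lipschitz, a deterministic method that uses only values, gradients and Hessians finds a second-order stationary point in $O(\varepsilon^{-4/3})$ polynomial-time iterations.

## 1 Introduction

**Background and motivation.** Consider the problem

$$\underset{x\in\mathbb R^d}{\text{minimize}}\ f(x) \tag{Opt}$$

for a smooth non-convex function $f$ that is bounded below. The usual goal is a point with $\|\nabla f(x)\|\le\varepsilon$, called an approximate first-order stationary point (FOSP). If the Hessian is also nearly positive semidefinite, the point is an approximate second-order stationary point (SOSP).

Two theories describe the cost of this task. In the *black-box* theory, every additional derivative helps. With a Lipschitz $p$-th derivative, tensor methods need $O(\varepsilon^{-(p+1)/p})$ oracle calls [5], which is optimal in high dimension [9]. This count omits the work done between calls, where the method must find a stationary point of a non-convex polynomial.

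The *white-box* theory gives the algorithm a program for $f$ and counts all the work. Hollender and Zampetakis [15] proved that finding a FOSP is PLS-complete. Kontogiannis et al. [18] asked whether more smoothness could lower this complexity. They showed that with a Lipschitz Hessian, finding a FOSP and finding an SOSP are both PLS-complete. These theorems exclude running times polynomial in $\log(1/\varepsilon)$ unless PLS = FP. They do not distinguish $\varepsilon^{-2}$ from $\varepsilon^{-0.01}$.

Neither theory therefore answers the following question.

*How much time does it take to find a stationary point, and how much of it does smoothness save?*

**Our contributions in the context of related work.** We measure time as $\varepsilon^{-e}\cdot\mathrm{poly}(N)$, where $N$ bounds the dimension, the length of the program and the cost of running it. Our first result attains the third-order rate with polynomial-time iterations.

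**Theorem** (Informal version of Theorem 1). *If $f$ is bounded below and has a Lipschitz third derivative, then an approximate SOSP can be found in $O(\varepsilon^{-4/3})$ iterations, independently of the dimension. Each iteration uses two Hessians, logarithmically many gradients, a constant number of function values, and linear algebra.*

Our main result is that the progression $2,\ 3/2,\ 4/3$ ends there.

**Theorem** (Informal version of Corollary 1). *Assume randomized SETH and subexponential LWE, and let the dimension be part of the input. No white-box algorithm finds FOSPs with an exponent below $2$ for Lipschitz gradients, below $3/2$ for Lipschitz Hessians, or below $4/3$ for any fixed higher order of smoothness. The last bound also holds for quartic polynomials with bounded coefficients and bounded initial gap.*

| Lipschitz derivatives | Exponent of oracle calls [5, 9] | Time exponent, upper bound | Time exponent, conditional lower bound |
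|---|---|---|---|
| order $1$ | $2$ | $2$ | **2**♯ |
| orders $1,2$ | $3/2$ | $3/2$ [21] | **3/2**♯ |
| orders $1,2,3$ | $4/3$ | **4/3**♯ | **4/3**♯ |
| orders $1,\dots,p$, with $p\ge4$ | $(p+1)/p$ | **4/3**♯ | **4/3**♯ |
| explicit quartics | $0$ | **4/3**♯ | **4/3**♯ |

Table 1: Exponents of $1/\varepsilon$ for finding a FOSP. From the second row on, the time exponents also hold for SOSPs. ♯This paper.

In the last two rows the time exponent exceeds the oracle exponent, so no query argument can prove these lower bounds. Some assumption is also necessary, since the time exponent is $0$ if P = NP.

The reduction itself (Theorem 2) is unconditional. It turns any improvement of the exponents into a generic method for shortcutting verifiable sequential computations. SETH and LWE serve only to exclude such a method.

**Technical overview.** The algorithm iterates a Newton step regularized by about $\varepsilon^{2/3}I$. If this iteration fails to contract, its iterates exhibit a direction with a large third derivative. That direction decreases $f$ by $\Omega(\varepsilon^{4/3})$.

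For hardness, we encode a computation of length $T$ as a counter with $k$ digits. Each digit has its own registers, which hold verified checkpoints of the computation. Less significant digits carry geometrically smaller weights. In every unfinished configuration some register feels a force, so there are no spurious stationary points, not even saddles (Lemma 5).

We approximate this landscape by constant-depth networks with activation $1/(1+t^2)$ (Lemma 6). This activation is the real part of the solution $y$ of the *quadratic* equation $y(1+\mathrm it)=1$, which is never singular. Penalizing these equations gives a quartic with no new spurious stationary points (Lemma 7).

Finally, we shrink the variables of a digit of weight $W$ by the factor $W^{1/4}$. A quartic keeps bounded coefficients under this scaling, so all its derivatives stay bounded on the relevant region. The lightest digit has weight about $1/T$ and produces gradients of about $T^{-3/4}$. This gives $T\approx\varepsilon^{-4/3}$.

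**Further related work.** Completeness theorems are known for constrained FOSPs [12], constrained SOSPs [19], and explicit low-degree objectives on a box [4, 13]. Hardness for critical points of polynomials is studied in [1, 2]. To our knowledge, none of this work determines an exponent of $1/\varepsilon$. The recent lower bounds for first-order methods [23, 24] and for fixed dimension [25] concern oracle calls.

Nesterov [20] made third-order methods implementable for convex objectives. Solvers for the non-convex third-order subproblem are studied in [10]. Our algorithm adapts the "convex until proven guilty" principle of [8] and uses cubic descent directions as in [3].

The reduction borrows three ideas. Verifiable lines were embedded in continuous local search in [16]. Rescaling a function to meet a smoothness bound is standard [9]. Penalty terms whose stationarity conditions perform back-propagation appear in [13].

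## 2 Preliminaries

Norms are Euclidean norms and the induced operator norms. A *spline* is a piecewise polynomial of one variable with rational data.

### 2.1. Blanket assumptions and definitions

For fixed $p\ge1$, let $\mathcal F_p$ be the class of functions $f:\mathbb R^d\to\mathbb R$ such that

(a) $f(0)-\inf f\le1$, and

(b) $\nabla f,\dots,\nabla^pf$ are $1$-Lipschitz.

An *instance of size $N$* has $d\le N$ and is given by a Turing machine of description length at most $N$. On a rational point of $b$ bits, the machine returns $f,\nabla f,\dots,\nabla^pf$ exactly within $Nb^3$ steps. Membership in $\mathcal F_p$ is a promise.

Let $\mathcal Q$ be the class of polynomials of degree at most four that satisfy (a) and whose coefficients have absolute sum at most $1/24$. Their third derivatives are $1$-Lipschitz. They are given as lists of rational coefficients, and $N$ is the bit length of the list.

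**Definition 1.** A point $x$ is an *$\varepsilon$-FOSP* if $\|\nabla f(x)\|\le\varepsilon$. It is an *$\varepsilon$-SOSP* if also $\nabla^2f(x)\succeq-\sqrt\varepsilon\,I$.

We take $\varepsilon<1$ to be a power of two, and write
$$e_1=2,\qquad e_2=3/2,\qquad e_p=4/3\quad(p\ge3).$$

### 2.2. Basic notions from complexity theory

We reduce from a total version of Sink-of-Verifiable-Line [7]; compare the forward problems of [14].

> **Problem 1: LINE**
>
> **Require:** An integer $T\le2^n$, Boolean circuits $V,S$ of size at most $n$, and a string $w_0$ with $V(0,w_0)=1$. A *vertex* $(t,w)$ is *valid* if $0\le t\le T$ and $V(t,w)=1$. Its *time* is $t$ and its *successor* is $(t+1,S(t,w))$.
>
> **Find:** A valid vertex of time $T$, or a valid vertex with an invalid successor, or two distinct valid vertices of the same time.

Following successors solves LINE in time $T\cdot\mathrm{poly}(n)$.

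**Hypothesis L.** For no $\eta>0$ does a bounded-error randomized algorithm solve LINE in time $T^{1-\eta}\mathrm{poly}(n)$.

This hypothesis follows from two standard assumptions (Theorem 3).

**Assumption 1 (Randomized SETH).** For every $\eta>0$ there is a clause width for which satisfiability of CNF formulas in $\nu$ variables has no bounded-error algorithm running in time $O(2^{(1-\eta)\nu})$.

**Assumption 2 (Correlation-intractable hashing).** There are $c\in(0,1)$ and a keyed family of functions $h:\{0,1\}^s\to\{0,1\}^\ell$, sampled and evaluated in time $\mathrm{poly}(s,\ell)$, with the following property. Let $s$ be polynomially bounded in $\ell$, and let $\psi:\{0,1\}^s\to\{0,1\}^\ell$ be any sequence of functions with circuits of size at most $s$. Then a polynomial-size adversary, given the key, finds $w$ with $h(w)=\psi(w)$ with probability at most $2^{-\ell^c}$ for all large $\ell$.

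Peikert and Shiehian [22] construct such families from Learning with Errors (LWE). Subexponential hardness of LWE gives the subexponential bound stated here; see also [17].

## 3 Finding ε-SOSPs in Time ε^(−4/3)

**Theorem 1 (Upper bound).** *Suppose $f(0)-\inf f\le1$ and $\nabla^3f$ is $1$-Lipschitz. Started at $0$, Algorithm 1 stops within $O(\varepsilon^{-4/3})$ iterations at a point with*
$$\|\nabla f\|\le\varepsilon,\qquad\nabla^2f\succeq-\varepsilon^{2/3}I.$$
*An iteration at $x$ uses at most two Hessians, $O(1)$ values and $O(\log(2+\|\nabla^2f(x)\|/\varepsilon))$ gradients. On $\mathcal Q$, and on $\mathcal F_p$ for $p\geq3$, the total time is $\varepsilon^{-4/3}\mathrm{poly}(N,\log(1/\varepsilon))$.*

### 3.1. The algorithm

Let $\delta$ be the power of two in $(\varepsilon^{1/3}/2,\varepsilon^{1/3}]$, and let $\tau=10^{-3}$. Each lemma below supplies a short list of candidates. To *take its step* is to move to the candidate with the least value of $f$.

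> **Algorithm 1: one iteration at $x$**
>
> 1. If $\nabla^2f(x)\not\succeq-\delta^2I$, take the step of Lemma 1 and end the iteration.
> 2. Put $H=\nabla^2f(x)+2\delta^2I$. If $\|H^{-1/2}\nabla f(x)\|>\tau\delta^2/4$, take the step of Lemma 2 and end the iteration.
> 3. Put $w(s)=\nabla f(x+s)+2\delta^2s$. From $s=0$, repeat $s\leftarrow s-H^{-1}w(s)$ while $\|w(s)\|>\delta^3/2$. If an update fails to halve $\|H^{-1/2}w(s)\|$, take the step of Lemma 3 and end the iteration.
> 4. If $\nabla^2f(x+s)\succeq-\delta^2I$, return $x+s$. Otherwise move to the better of $x-s$ and the point that Lemma 1 gives from $x+s$.

### 3.2. Descent lemmas

Call a vector *near-unit* if its norm lies in $[1/2,1]$.

**Lemma 1 (Negative curvature).** *If $h$ is near-unit and $h^\top\nabla^2f(x)h<-\delta^2\|h\|^2$, then one of $x\pm\delta h$ has value at most $f(x)-\delta^4/10$.*

*Proof.* The odd Taylor terms cancel in the average of the two values. That average is at most $f(x)-\delta^4\|h\|^2/2+\delta^4\|h\|^4/24$. ∎

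After step 1 we have $H\succeq\delta^2I$. Substitute $s=\delta^2H^{-1/2}u$, so that $\|s\|\le\delta\|u\|$, and define
$$\varphi(u)=\delta^{-4}\big(f(x+s)-f(x)+\delta^2\|s\|^2\big).$$
Then $f(x+s)\le f(x)+\delta^4\varphi(u)$. Moreover $\nabla^2\varphi(0)=I$, and $\nabla^3\varphi$ is $1$-Lipschitz. With $g=\nabla\varphi(0)$ and $C=\nabla^3\varphi(0)$,

$$\varphi(u)\le\langle g,u\rangle+\tfrac16C[u,u,u]+\tfrac{13}{24}\|u\|^2\qquad(\|u\|\le1).\tag{1}$$

The test in step 2 is $\|g\|>\tau/4$. The update in step 3 is $u\leftarrow u-\nabla\varphi(u)$.

**Lemma 2 (Large gradient).** *Let $\|g\|>\tau/4$, let $u$ be a near-unit positive multiple of $-g$, and let $t=\tau/32$. Then $\varphi\le-t^2$ at one of $u,-u,tu$.*

*Proof.* Put $a=-\langle g,u\rangle\ge4t$ and $c=C[u,u,u]/6$. If $|c-a|\ge1$, then (1) gives $\varphi\le-11/24$ at one of $\pm u$. Otherwise $c\le a+1$, and
$$\varphi(tu)\le-at(1-t^2)+t^3+\tfrac{13}{24}t^2\le-at/2+t^2\le-t^2.\qquad∎$$

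The next lemma allows for rounding errors $r_m$.

**Lemma 3 (Failure to contract).** *Let $\|g\|\le\tau/4$ and $u_0=0$. Let $u_{m+1}=u_m-g_m+r_m$, where $g_m=\nabla\varphi(u_m)$ and $\|r_m\|\le\|g_m\|/8$. Up to and including the first update with $\|g_{m+1}\|>\|g_m\|/2$, all iterates have norm at most $\tau$. Such an update yields eight explicit points, one of which has $\varphi\le-1$.*

*Proof.* The steps have total length at most $\frac98\cdot2\cdot\frac\tau4<\tau$. At a failed update, put $\Delta=u_{m+1}-u_m$ and let $\bar u$ be the midpoint of the step. Integrating the Hessian along the step gives
$$g_{m+1}=r_m+C[\bar u,\Delta,\cdot]+r',\qquad\|r'\|\le\tau^2\|\Delta\|/2.$$
Also $\|g_{m+1}\|-\|r_m\|\ge\frac38\|g_m\|\ge\|\Delta\|/3$. Taking the inner product with $g_{m+1}$, we get
$$C[\bar u,\Delta,g_{m+1}]\ge\|\Delta\|\,\|g_{m+1}\|/4.$$
Let $a=\bar u/\tau$, and let $b,c$ be near-unit positive multiples of $\Delta$ and $g_{m+1}$. Then $C[a,b,c]\ge1/(16\tau)$.

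For $\sigma\in\{\pm1\}^3$ put $h_\sigma=(\sigma_1a+\sigma_2b+\sigma_3c)/3$. Polarization gives
$$\sum_\sigma\sigma_1\sigma_2\sigma_3\,C[h_\sigma,h_\sigma,h_\sigma]=\tfrac{48}{27}C[a,b,c].$$
Since $h_{-\sigma}=-h_\sigma$, some $\sigma$ has $\frac16C[h_\sigma,h_\sigma,h_\sigma]\le-1/(432\tau)<-2$. Now apply (1). ∎

### 3.3. Proof of Theorem 1

In step 4 we have $\|\nabla f(x+s)\|\le\delta^3/2+2\tau\delta^3\le\varepsilon$, so a returned point is correct.

Suppose step 4 does not return. We have $\varphi(u)+\varphi(-u)\le2\tau^2$. If $\varphi(u)\ge1/20$, then $\varphi(-u)\le-1/25$. Otherwise Lemma 1, applied at $x+s$, gives a value at most $f(x)-\delta^4/20$.

Thus every iteration except the last decreases $f$ by at least $(\tau/32)^2\delta^4$, which bounds the number of iterations. Since $\|w\|\le\delta^2\|H\|^{1/2}\|g_m\|$, the loop in step 3 has the stated length.

It remains to bound the bit complexity. In the variable $s$, all updates and squared norms are rational. Symmetric Gaussian elimination either certifies semidefiniteness or produces the vector for Lemma 1. Rounding $s$ to within $\delta^3/(16\|H\|)$ meets the error bound of Lemma 3.

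Each iteration moves at most $2\delta$, so the iterates stay within distance $O(1/\varepsilon)$ of the origin. The Hessians at $0$ and at the coordinate vectors bound $\nabla^3f(0)$. Taylor's formula then bounds the gradient on this region by $2^{\mathrm{poly}(N)}\varepsilon^{-3}$. Hence we may round each iterate to $\mathrm{poly}(N,\log(1/\varepsilon))$ bits and keep half of the decrease. ∎

## 4 Hardness of Finding ε-FOSPs Faster

**Theorem 2 (Reduction).** *For every $p\geq1$ there is a constant $c_p$ such that the following holds for every fixed $k$. Given an instance of LINE, put $Y=(nT^{1/k})^{c_p}$. In deterministic time $O(Y)$ one can construct an objective $f$ of size $O(Y)$ and an accuracy $\varepsilon$ with*
$$\varepsilon^{-e_p}=O(TY),$$
*in each of the following forms.*

1. *$f\in\mathcal F_p$, and every $\varepsilon$-FOSP yields a solution of LINE.*
2. *For $p\ge3$: $f\in\mathcal Q$, and every $\varepsilon$-FOSP yields a solution.*
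3. *For $p\ge2$: $f\in\mathcal F_p$ with $|f|\le1$, and every $\varepsilon$-SOSP yields a solution.*

*The solution is recovered in time $O(Y)$ from the leading bits of the coordinates. The implied constants may depend on $k$ and $p$.*

Part 3 covers the bounded functions considered in [18]. The essential point is that $c_p$ does not depend on $k$.

We first simplify the circuits. The proof is in Appendix A.

**Lemma 4 (Shallow lines).** *At the cost of multiplying $T$ by $O(n)$ and increasing $n$ polynomially, we may assume that validity and successors are computed by unbounded fan-in circuits whose depth is an absolute constant.*

Encode vertices, including their times, as elements of $\{\pm1\}^n$. Let $M$ be the least power of two with $M^k>T$. For the rest of the reduction, **poly** denotes a quantity of the form $O((nM)^c)$, where the exponent $c$ does not depend on $k$. Put
$$L_i=M^{k-i},\qquad W_i=(4M)^{-i},\qquad\lambda=(10^5kM^2n)^{-2}.$$

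### 4.1. A counter with no spurious stationary points

**Registers.** For each *level* $i\in\{1,\dots,k\}$ and each $j\in\{1,\dots,M\}$ there is a register $r=(i,j)$ with a variable $z_r\in\mathbb R^n$. We write $z^i$ for the variables of level $i$. Define
$$\beta(z_r)=\big(1-4\,\mathrm{dist}(z_r,\{\pm1\}^n)^2\big)_+^3.$$
If $\beta(z_r)>0$, the nearest element of $\{\pm1\}^n$ is the *label* of $r$.

At distance $\theta\le1/2$ from the label, $\nabla\beta$ points toward the label and has norm $24\theta(1-4\theta^2)^2\le12$. If $\theta\ge1/4$, this norm is at least $6\beta^{2/3}$. If $\theta\le1/4$, it is at least $13\theta$, while $1-\beta\le12\theta^2$ and $\beta>1/4$. In both cases,

$$\min\{\beta,1-\beta\}\le\|\nabla\beta\|^{3/2}.\tag{2}$$

Register $(i,j)$ has *address* $(d_1,\dots,d_{i-1},j)$ if it has a valid label whose time is
$$d_1L_1+\dots+d_{i-1}L_{i-1}+jL_i,\qquad d_l\in\{0,\dots,M-1\}.$$
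Otherwise it has no address.

**Reading the counter.** Given a set $A$ of labelled registers, the following *scan* determines digits $j_1,\dots,j_k$. Process the levels in increasing order. At level $i$, go through $j=M,M-1,\dots,1$:

- Register $(i,j)$ is *inspected* if its address is $(j_1,\dots,j_{i-1},j)$.
- An inspected register that belongs to $A$ *wins*. Then $j_i=j$ and the scan moves to the next level.
- If no register of the level wins, then $j_i=0$.

The *current vertex* is the label of the last winner, or $(0,w_0)$ if there is none. It is valid and has time $\sum_ij_iL_i$. Since $M^k>T$, we have $j_1<M$. If some digit equals $M$, no later register is inspected, so all later digits are zero.

The scan selects one *active register* and a *target* for it.

- **Carry.** If $j_{i+1}=M$, the active register is $(i,j_i+1)$. The target is the current vertex.
- **Advance.** If no digit equals $M$, the active register is $(k,j_k+1)$. The target is the successor of the current vertex.

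**The landscape.** Fix a compactly supported $C^2$ spline $\mathrm{sat}$ with $\mathrm{sat}(t)=t$ on $[-2,2]$, $|\mathrm{sat}|\le3$ and $|\mathrm{sat}'|\le1$. It acts on vectors coordinatewise. If the active register $r$ has level $l$ and target $v$, put
$$\Psi(A,z)=\sum_iW_ij_i+2\lambda W_l\langle\mathrm{sat}(z_r),v\rangle.$$
Now let $A$ contain each register $r$ independently with probability $\beta(z_r)$, and define
$$G(z)=-\mathbb E\,\Psi(A,z)+\lambda\sum_iW_i\|z^i\|^2.$$
Let $\bar v_r$ be the expected target of $r$, counted as $0$ when $r$ is not active. Then

$$G=\sum_iW_i\big(G_i+\lambda\|z^i\|^2\big),\qquad G_i=-\mathbb E\,j_i-2\lambda\sum_{r\text{ of level }i}\langle\mathrm{sat}(z_r),\bar v_r\rangle.\tag{3}$$

The function $G_i$ depends only on levels up to $i+1$. Its smoothness is verified in Lemma 6.

**Lemma 5 (No spurious stationary points).** *Suppose $\|\nabla_{z_r}G(z)\|\le\lambda^2W_i$ for every register $r=(i,j)$. Scan the set $A^*=\{r:\beta(z_r)\ge1/2\}$. Then either the current vertex solves LINE, or the target and the label of the active register are distinct valid vertices of the same time.*

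*Proof.* **Step 1: the gradient.** Let $r$ be a labelled register of level $i$, and let $\pi_r$ be the probability that it is inspected. Whether $r$ is inspected does not depend on whether $r\in A$. If it is not inspected, adding it to $A$ changes nothing.

If it is inspected, adding it raises $j_i$ by an amount between $1$ and $M$. The later digits change the sum by at most $M\sum_{l>i}W_l\le W_i/3$. With or without $r$, the active register has level at least $i-1$, because $j_1,\dots,j_{i-1}<M$. So the last term of $\Psi$ changes by at most $48\lambda nMW_i$. In total, $\Psi$ increases by an amount between $W_i/4$ and $3MW_i$. Therefore

$$\frac{\nabla_{z_r}G}{W_i}=-c_r\nabla\beta(z_r)+2\lambda\big(z_r-\mathrm{sat}'(z_r)\circ\bar v_r\big),\qquad\frac{\pi_r}4\le c_r\le3M\pi_r,\tag{4}$$

where $\circ$ is the coordinatewise product. For an unlabelled register, (4) holds with $c_r=\pi_r=0$.

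**Step 2: the scan is almost deterministic.** Put $\zeta=(48\lambda\sqrt n)^{3/2}$. The choice of $\lambda$ gives $kM^2\zeta\le\lambda/300$.

For a labelled register, the second term of (4) has norm at most $5\lambda\sqrt n$. If $\pi_r\ge1/2$, it follows that $\|\nabla\beta(z_r)\|\le48\lambda\sqrt n$. By (2), the sets $A$ and $A^*$ then disagree about $r$ with probability at most $\zeta$.

Let $r_1,r_2,\dots$ be the registers inspected in the scan of $A^*$, in order. There are at most $kM$ of them. If $A$ agrees with $A^*$ about $r_1,\dots,r_{m-1}$, then the scan of $A$ inspects $r_m$. By induction, $\pi_{r_m}\ge1-kM\zeta\ge1/2$ for every $m$. Hence the two scans coincide with probability at least $1-kM\zeta$.

**Step 3: the active register feels a force.** Suppose the conclusion fails. Let $r=(i,j_i+1)$ and $v$ be the active register and target for $A^*$. The current vertex is not a solution, so in both the carry and the advance case $v$ is valid. Its time is
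$$j_1L_1+\dots+j_{i-1}L_{i-1}+(j_i+1)L_i.$$
By Step 2, $\|\bar v_r-v\|\le2\sqrt n\,kM\zeta\le1/100$.

Suppose $r$ is inspected in the scan of $A^*$. Its label is then valid and has the same time as $v$, so it equals $v$. Since $r$ does not win, $\beta(z_r)\le\zeta$, and hence $1/4\leq\|z_r-v\|<1/2$. The first term of (4) is a nonnegative multiple of $z_r-v$. So (4) has norm at least $2\lambda(1/4-1/100)$.

Suppose $r$ is not inspected. Then $\|z_r-v\|\ge1/2$, since the label $v$ would have caused an inspection. It follows that $\|z_r-\mathrm{sat}'(z_r)\circ v\|\ge1/2$. Indeed, this vector equals $z_r-v$ if $z_r\in[-2,2]^n$, and otherwise it has a coordinate of absolute value greater than $1$. Also $\pi_r\le kM\zeta$, so the first term of (4) has norm at most $36kM^2\zeta\le\lambda/8$. So (4) has norm at least $2\lambda(1/2-1/100)-\lambda/8$.

In both cases the norm exceeds $\lambda^2$, a contradiction. ∎

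Every register inspected in this scan has $\beta\le\zeta$ or $\beta\ge1-\zeta$. The scan can therefore be carried out from the signs and leading bits of $z$.

### 4.2. From the counter to a quartic

Let $\sigma(t)=1/(1+t^2)$. A *Cauchy network* has units arranged in layers. The pre-activation $t_j$ of unit $j$ is an affine function of the input $z$ and of the values $\sigma(t_l)$ in earlier layers. The output is $\mathcal N(z)=a_0+\sum_ja_j\sigma(t_j)$. The network has *magnitude* $Z\geq2$ if $Z$ bounds the number of inputs, the number of units and the absolute values of all coefficients.

**Lemma 6 (Approximation).** *Each $G_i$ is $C^2$. It and its first two derivatives are poly-bounded and poly-Lipschitz, and can be evaluated exactly at $b$-bit points in time $\mathrm{poly}\cdot b^3$.*

*For any $\xi\ge1/\mathrm{poly}$, one can construct in time poly a rational Cauchy network $\mathcal N_i$ with $\|\nabla\mathcal N_i-\nabla G_i\|\le\xi$ everywhere. It has absolute constant depth and magnitude poly, and reads only levels up to $i+1$.*

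The proof is in Appendix A.

Give each unit a complex variable $y_j$, regarded as two real variables. Let $t_j(z,y)$ be the pre-activation with each $\sigma(t_l)$ replaced by $\operatorname{Re}y_l$. Define
$$\rho_j=y_j\big(1+\mathrm i\,t_j(z,y)\big)-1,$$
$$Q(z,y)=\sum_j\big(a_j\operatorname{Re}y_j+K|\rho_j|^2+\kappa|y_j|^4\big).$$
This is a real polynomial of degree four.

**Lemma 7 (Quartic simulation).** *For every depth $D$ there is a constant $c$ with the following property. Let the network have depth $D$ and magnitude $Z$, and let $0<\xi<1$, $K\ge Z^c/\xi$ and $0\le\kappa\le1/K$. Then at every point $(z,y)$,*
$$\|\nabla_yQ\|\le1/K\quad\Longrightarrow\quad\|\nabla_zQ-\nabla\mathcal N(z)\|\le\xi.$$

*Proof.* Let $w_{lj}$ be the coefficient of $\operatorname{Re}y_j$ in $t_l$. Put
$$\mu_j=\frac{\partial(K|\rho_j|^2)}{\partial t_j}=2K\operatorname{Re}(\bar\rho_j\,\mathrm i\,y_j),\qquad h_j=a_j+\sum_lw_{lj}\mu_l.$$
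Written as a complex number, the gradient of $Q$ in $y_j$ is $e_j+4\kappa|y_j|^2y_j$, where

$$e_j=2K\rho_j(1-\mathrm it_j)+h_j.\tag{5}$$

We bound these quantities from the last layer backward. Suppose $|h_j|\le B$ and $K\ge\max\{B+1,109\}$. Take the real inner product of the gradient with $y_j$. The $\kappa$-term is nonnegative and $|y_j|\le1+|\rho_j|$, so
$$2K|\rho_j|(|\rho_j|-1)\le(B+1)(1+|\rho_j|).$$
Thus $|\rho_j|\le2$ and $|y_j|\le3$, which gives $|e_j|\le109/K$. Equation (5) now gives $|\rho_j|\le(B+1)/(2K)$.

Substituting (5) and $y_j=(1+\rho_j)/(1+\mathrm it_j)$ into the definition of $\mu_j$ yields

$$\mu_j=\operatorname{Re}\Big((h_j-\bar e_j)(1+\rho_j)\frac{-\mathrm i}{(1+\mathrm it_j)^2}\Big).\tag{6}$$

In particular $|\mu_j|\le2(B+1)$. We may take $B=Z$ in the last layer, and replace $B$ by $5Z^2B$ for each preceding layer. So $B=Z^{O(D)}$ works throughout, independently of $K$.

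Since $\sigma(t)=\operatorname{Re}(1+\mathrm it)^{-1}$ and $\sigma'(t)=\operatorname{Re}(-\mathrm i(1+\mathrm it)^{-2})$, we obtain
$$|\operatorname{Re}y_j-\sigma(t_j)|\le Z^{O(D)}/K,\qquad|\mu_j-h_j\sigma'(t_j)|\le Z^{O(D)}/K.$$
These are the forward and back-propagation equations of the network, up to small errors. Both $\sigma$ and $\sigma'$ are bounded and Lipschitz. A forward induction shows that $t_j(z,y)$ is within $Z^{O(D)}/K$ of the true pre-activation. A backward induction then shows that $\mu_j$ is within $Z^{O(D)}/K$ of $\partial\mathcal N/\partial t_j$. Finally $\nabla_zQ=\sum_j\mu_j\nabla_zt_j(z,y)$, which proves the lemma. ∎

### 4.3. Proof of Theorem 2

Let $q=\min\{p,3\}$, so that $e_p=(q+1)/q$.

**Assembling the levels.** If $q\le2$, put $Q_i=G_i$, $u^i=z^i$ and $K=3/\lambda^2$. If $q=3$, apply Lemmas 6 and 7 with $\xi=\lambda^2/(36M)$ and a common $K\leq\mathrm{poly}$. This gives quartics $Q_i(z,y^i)$ with disjoint sets of auxiliary variables, and we put $u^i=(z^i,y^i)$. In both cases define
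$$F(u)=\sum_iW_i\Big(Q_i+\lambda\|z^i\|^2+\kappa\sum_a|z^i_a|^{q+1}\Big).$$
We claim that, for a suitable $\kappa=1/\mathrm{poly}$,

$$\|\nabla_{u^i}F\|\le W_i/K\ \text{ for all }i\quad\Longrightarrow\quad z\text{ satisfies the hypothesis of Lemma 5}.\tag{7}$$

Under the premise, Lemmas 6 and 7 give $\|\nabla_zQ_l-\nabla G_l\|\le\lambda^2/(18M)$ for every $l$. Only terms with $l\ge i-1$ involve $z^i$, and their weights sum to at most $6MW_i$. So replacing every $Q_l$ by $G_l$ changes the gradient in $z^i$ by at most $\lambda^2W_i/3$.

In each coordinate of $z$, the derivatives of the $\lambda$-term and the $\kappa$-term have the same sign. Their sum is at most $\mathrm{poly}\cdot W_i$ in absolute value, so $|z^i_a|\le\mathrm{poly}$, with a bound independent of $\kappa$. Choose $\kappa\le1/K$ so small that the $\kappa$-term has gradient at most $\lambda^2W_i/3$ on this range. Since $1/K\le\lambda^2/3$, (7) follows.

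**Rescaling.** Let $s_i$ be the least integer power of two with $s_i^{q+1}\ge W_i$. Then $s_i\le1$ and $s_i^{q+1}\le16W_i$. Define
$$f_0(x^1,\dots,x^k)=F(x^1/s_1,\dots,x^k/s_k),\qquad\varepsilon_0=\frac{s_k^q}{16K}.$$
At an $\varepsilon_0$-FOSP of $f_0$ we have $\|\nabla_{u^i}F\|\le s_i\varepsilon_0\le W_i/K$. By (7), this point yields a solution of LINE. Moreover,
$$\varepsilon_0^{-(q+1)/q}\le\mathrm{poly}/W_k\le T\cdot\mathrm{poly}.$$

The $i$-th term of $F$ involves only levels up to $i+1$. Put $s_{k+1}=s_k$. Weighting and rescaling multiply its derivatives of order $m\le q+1$ by at most

$$W_is_{i+1}^{-m}\le4M.\tag{8}$$

If $q\le2$, then $f_0$ is the sum of three parts. The first is poly-bounded together with its derivatives through order $q+1$, the last derivative being understood as a Lipschitz bound. The second is a nonnegative diagonal quadratic with coefficients at most $1$. The third consists of terms $|x_a|^{q+1}$ with coefficients in $[\kappa/16,\kappa]$.

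If $q=3$, then (8) applies to every monomial. So $f_0$ is a quartic with poly-bounded coefficients. Its homogeneous part of degree four is at least $(\kappa/16)\sum_ax_a^4$.

In either case there is an $R$ with $1\le R\le\mathrm{poly}$ such that

$$\langle\nabla f_0(x),x\rangle\ge\|x\|\qquad\text{whenever }\|x\|\ge R.\tag{9}$$

On the ball of radius $2R$, the function $f_0$ and its derivatives through order $p+1$ are poly-bounded. By (9), $f_0$ attains its minimum there, so $f_0(0)-\inf f_0\le\mathrm{poly}$.

**Part 2.** Divide $f_0$ and $\varepsilon_0$ by a sufficiently large quantity of size poly, and round the accuracy down to a power of two.

**Part 1.** Let $\chi(x)=\chi_0(\|x\|^2/R^2)$, where $\chi_0$ is a nondecreasing $C^p$ spline equal to $0$ below $1$ and to $1$ above $4$. Choose $1\le\Lambda\le\mathrm{poly}$ with $f_0\le\Lambda R^2$ on the ball of radius $2R$. Put
$$f_1=(1-\chi)f_0+\chi\Lambda\|x\|^2.$$
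Inequality (9) persists for $f_1$, because the additional term $\langle\nabla\chi,x\rangle(\Lambda\|x\|^2-f_0)$ is nonnegative. So every $\varepsilon_0$-FOSP of $f_1$ lies inside the ball of radius $R$, where $f_1=f_0$. The first $p$ derivatives of $f_1$ are globally poly-Lipschitz. Normalize as in Part 2.

**Part 3.** Fix a periodic $C^p$ spline $\omega$ such that at every $\theta$, either $|\omega'(\theta)|\ge1$, or both $|\omega(\theta)|>2$ and $(\omega^2)''(\theta)\le-1$. Any sufficiently close $C^2$ approximation of $4\sin(\pi\theta/3)$ has this property. Put
$$f_2(\theta)=f_1\big(R\omega(\theta_1),\dots,R\omega(\theta_d)\big).$$
This function and its derivatives through order $p+1$ are poly-bounded.

If some coordinate satisfies the second alternative, then locally $f_2=\Lambda R^2\sum_a\omega(\theta_a)^2$. The Hessian then has a diagonal entry at most $-1$. Otherwise $\|\nabla f_1\|\le\|\nabla f_2\|$ at corresponding points.

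Divide $f_2$ by a sufficiently large $P\le\mathrm{poly}$, and let $\varepsilon$ be the largest power of two below $\varepsilon_0/P^2$. Then $\sqrt\varepsilon<1/P$, so every $\varepsilon$-SOSP maps to an $\varepsilon_0$-FOSP of $f_1$. ∎

### 4.4. The exact exponents

**Theorem 3.** *Assumptions 1 and 2 imply Hypothesis L.*

The construction behind Theorem 3 is the incremental sumcheck of Choudhuri et al. [11], made non-interactive by correlation-intractable hashing as in [6, 17]. We claim no novelty for it. Appendix B proves it with the parameters needed here.

**Corollary 1.** *Assume Hypothesis L, or Assumptions 1 and 2. Fix $p\ge1$ and $\eta>0$.*

1. *No bounded-error algorithm finds $\varepsilon$-FOSPs on $\mathcal F_p$ in time $\varepsilon^{-e_p+\eta}\mathrm{poly}(N)$.*
2. *None finds $\varepsilon$-FOSPs on $\mathcal Q$ in time $\varepsilon^{-4/3+\eta}\mathrm{poly}(N)$.*
3. *For $p\ge2$, none finds $\varepsilon$-SOSPs on $\mathcal F_p$ in time $\varepsilon^{-e_p+\eta}\mathrm{poly}(N)$, even if $|f|\le1$.*

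*All these exponents are attained up to logarithmic factors.*

*Proof.* We may take $\eta<1$. By Theorem 2, an algorithm with time $\varepsilon^{-e_p+\eta}N^c$ solves LINE in time $O(T^{1-\eta/2}Y^{c+1})$. For $k>4c_p(c+1)/\eta$, this is at most $T^{1-\eta/4}\mathrm{poly}(n)$, contradicting Hypothesis L. The upper bounds are gradient descent, cubic regularization [21] and Theorem 1. ∎

In particular, let $p\ge4$ and consider any method that finds $\varepsilon$-FOSPs on $\mathcal F_p$ in $O(\varepsilon^{-(p+1)/p})$ iterations. Under Hypothesis L, its iterations cannot be implemented in time $\varepsilon^{-a}\mathrm{poly}(N)$ for any $a<1/3-1/p$.

## 5 Conclusion

Under Hypothesis L, smoothness improves the time exponent of finding stationary points up to the third derivative and no further. Quartic polynomials are already as hard as general functions with three Lipschitz derivatives.

Our hard instances have dimension equal to a small power of $1/\varepsilon$, and the results concern exact derivatives and classical algorithms. Two questions remain open: (a) What are the white-box exponents in a fixed dimension? (b) What are they when $f$ is an expectation given by a sampling circuit?

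## A Missing Proofs of Section 4

### A.1. Proof of Lemma 4

Consider the circuit that computes $V(t,w)$, then $w'=S(t,w)$, and then $V(t+1,w')$. List its gates in topological order. Pad it so that $m-1$ gates follow the first copy of $V$, where $m=O(n)$ is a power of two.

A new vertex of time $tm+g$, with $0\le g<m$, holds $w$ and one bit for each gate. It is valid if all of the following hold:

- its time is at most $Tm$;
- the first copy of $V$ is correctly evaluated and accepts;
- the next $g$ gates are correctly evaluated;
- all remaining bits are zero.

For $g<m-1$, the successor fills in the next gate. For $g=m-1$, it moves $w'$ and the second evaluation of $V$ into the first positions and clears the rest. These operations use only local gate checks, selections, comparisons and an increment, so they have constant depth.

A valid vertex is determined by $(t,g,w)$, and its validity implies that $(t,w)$ is valid. Before time $Tm$, its successor can be invalid only if $g=m-1$ and $V(t+1,w')=0$. So each kind of solution maps to a solution of the original instance. ∎

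### A.2. Proof of Lemma 6

**An exact formula.** Write $\beta_r=\beta(z_r)$. Let $r$ have level $i$, and denote its address, if it has one, by $(d_1,\dots,d_i)$. Define four indicators:

- $a_r$: register $r$ has an address.
- $n_{rr'}$: $r'=(l,d_l)$ for some $l<i$.
- $m_{rr'}$: $r'$ has an address that is a prefix of the address of $r$.
- $b_{rr'}$: $r'$ has address $(d_1,\dots,d_{l-1},j')$ for some $l\le i$ and $j'>d_l$.

Register $r$ wins exactly when it belongs to $A$, the registers named by its nonzero earlier digits belong to $A$ with matching addresses, and no register of $A$ beats one of its digits. By independence,

$$\Pr[r\text{ wins}]=\beta_ra_r\prod_{r'\text{ of level}\le i}\big(1-n_{rr'}(1-\beta_{r'}m_{rr'})\big)\big(1-\beta_{r'}b_{rr'}\big).\tag{10}$$

The probability that $r$ is the last winner has the additional factors $1-\beta_{r'}c_{rr'}$. Here $c_{rr'}$ indicates that the address of $r'$ is that of $r$, followed by any number of zeros and one nonzero digit. The probability that nobody wins is the analogous product for the empty address.

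Now $\mathbb E\,j_i=\sum_jj\Pr[(i,j)\text{ wins}]$. For $i<k$, the vector $\bar v_{(i,j)}$ is the label of $(i+1,M)$, multiplied by the probability that this register wins and by the indicator that its $i$-th digit is $j-1$. For $i=k$, it is a sum of successors, weighted by the probabilities of the appropriate last winners or of no winner. Thus (3) is a sum of poly many products.

**Constant depth.** Each indicator depends on at most two labels. Since $M$ is a power of two, the address of $(i,j)$ is read from the binary expansion of $t-jL_i$. Subtraction and comparison have constant depth. Together with Lemma 4, this gives circuits of absolute constant depth and size poly for all indicators and successors.

We express everything through affine maps, products and compactly supported $C^2$ splines.

- Extract each bit with a spline that takes values in $[0,1]$, equals $1$ on $[1/2,3/2]$ and equals $0$ on $[-3/2,-1/2]$.
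- Implement an OR of $m$ bits by applying to their sum a $[0,1]$-valued spline that equals $0$ at $0$ and $1$ on $[1,m]$. Negation is affine.
- Write $\beta(z)=(1-4\sum_a\phi(z_a))_+^3$. Here $\phi(t)=(|t|-1)^2$ where this quantity is at most $1/4$, $\phi\ge1/4$ elsewhere, and $\phi=1$ outside a bounded interval.
- Compute products of two bounded quantities from squares, cut off outside the range in use.

An unlabelled register may produce non-Boolean bits. Every expression that uses these bits is multiplied by that register's $\beta$, which is zero. So the formula is exact everywhere.

All factors of the long products lie in $[0,1]$, and these products are not nested. Their partial derivatives with respect to the factors are bounded by $1$. The smoothness and evaluation claims now follow from the chain rule.

**Removing long products.** Replace $\prod_ax_a$ by
$$\prod_a(x_a+\xi_0)=\exp\Big(\sum_a\log(x_a+\xi_0)\Big).$$
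For a sufficiently small $\xi_0=1/\mathrm{poly}$, this changes $\nabla G_i$ by at most $\xi/2$. Cut off the logarithm and the exponential outside the ranges in use. We now have a constant-depth network whose activations $\phi$ are supported in $[-Z,Z]$ and satisfy $|\phi|,|\phi'|,|\phi''|\le Z$, for some $Z\le\mathrm{poly}$.

**Changing the activation.** The kernel $P_\theta(t)=\sigma(t/\theta)/(\pi\theta)$ is a probability density with mass at most $\sqrt\theta$ outside $[-\sqrt\theta,\sqrt\theta]$. Hence $P_\theta*\phi$ and its derivative are within $3Z\sqrt\theta$ of $\phi$ and $\phi'$, uniformly on $\mathbb R$.

Replace the integral $\int\phi(u)P_\theta(t-u)\,du$ by a Riemann sum of mesh $\Delta$. This adds an error $O(Z^2\Delta/\theta^3)$ to the value and the derivative, again uniformly. The sum is a linear combination of Cauchy units, and its coefficients can be rounded to rationals.

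Thus poly many units approximate each activation to any prescribed accuracy $1/\mathrm{poly}$ in $C^1$. The depth is constant and each $\phi'$ is Lipschitz, so these errors grow by at most a factor poly in the gradient of the network. Choose them so that the total is at most $\xi/2$. ∎

## B Proof of Theorem 3

Suppose LINE can be solved in time $T^{1-\eta}n^C$. Fix a large constant $J$. Take a formula of any fixed width with $\Gamma$ clauses and, after padding, $\nu=Jm$ variables. Put $B=2^m$ and $D=B\Gamma$. Below, $\mathrm{poly}(B)$ has an exponent independent of $J$ and of the width.

**Arithmetization.** Split the variables into $J$ blocks, and identify the assignments of a block with $0,\dots,B-1$. For each clause $\gamma$, let $u_{\gamma,i}$ be the polynomial of degree less than $B$ that indicates on these points that block $i$ does not satisfy $\gamma$. Put
$$P(X_1,\dots,X_J)=\prod_\gamma\Big(1-\prod_iu_{\gamma,i}(X_i)\Big).$$
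Let $P_i(X_1,\dots,X_i)$ be the sum of $P$ over $X_{i+1},\dots,X_J\in\{0,\dots,B-1\}$. Then $P_0$ is the number of satisfying assignments. These polynomials are integer-valued on integers and have degree at most $D$ in each variable.

With $c$ from Assumption 2, put $\ell_i=\lceil B^{(c/2)^{J-i}}\rceil$. Sample independent hash functions $h_i$ with $\ell_i$ output bits and a sufficiently large size parameter $s=\mathrm{poly}(B)$.

A *prefix* is an integer tuple $a=(a_1,\dots,a_i)$ with $0\le a_j<2^{\ell_j}$. For large $B$ we have $D<2^{\ell_1}$. Values at prefixes have $\mathrm{poly}(B)$ bits. We encode a univariate polynomial by its values at $0,\dots,D$, using a fixed number of bits for each.

**Proofs.** A *proof* for a prefix $a$ of length $i$ is a list of polynomials $(g_{i+1},\dots,g_J)$. Put $r_l=h_l(g_l)$. The proof is *accepted* if
$$g_l(r_l)=\sum_{X<B}g_{l+1}(X)\quad(i<l<J),\qquad g_J(r_J)=P(a,r_{i+1},\dots,r_J).$$
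Its *value* is $\sum_{X<B}g_{i+1}(X)$. For $i=J$, the empty proof is accepted and has value $P(a)$.

The *canonical* proof has $g_l=P_l(a,r_{i+1},\dots,r_{l-1},\cdot)$ for every $l$. It is accepted and has value $P_i(a)$. It can be computed with $D+2$ recursive calls. The values of the proofs for $(a,0),\dots,(a,D)$ give $g_{i+1}$. One then appends the proof for $(a,h_{i+1}(g_{i+1}))$.

**The line.** Run this recursion depth first from the empty prefix, with one time step per leaf. Then $T=(D+2)^J\le2^\nu\mathrm{poly}(\nu)$.

At time $t<T$, the digits of $t$ in base $D+2$ specify how many calls have been completed at each depth along the current path. The vertex stores the proofs returned by those calls, padded with zeros. The time and these proofs determine all the prefixes involved. At time $T$, the vertex stores a proof for the empty prefix.

A vertex is valid if it has this format and all its proofs are accepted. The successor completes the next leaf and assembles the proofs of all calls that finish with it. Both circuits have size $n=\mathrm{poly}(B)$.

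The vertices that contain only canonical proofs form a single valid line from time $0$ to time $T$. So any solution of LINE either reveals $P_0$ or contains an accepted non-canonical proof.

**Soundness.** In an accepted non-canonical proof, take the last $l$ for which $g_l\ne P_l(b,\cdot)$, where $b=(a,r_{i+1},\dots,r_{l-1})$. Acceptance implies that $h_l(g_l)$ is a root of the nonzero polynomial $g_l-P_l(b,\cdot)$.

Fix $l$, a prefix $b$ of length $l-1$, and an index $\iota\le D$. Let $\psi$ map $g$ to the $\iota$-th integer root of $g-P_l(b,\cdot)$ in $[0,2^{\ell_l})$, with default value $0$. With $P_l(b,\cdot)$ hard-wired, $\psi$ has a circuit of size $\mathrm{poly}(B)$.

Running the LINE algorithm and locating $g_l$ by brute force take time polynomial in $\ell_l$, since $J$ is constant. By Assumption 2 and a union bound over $l,b,\iota$, the probability of obtaining an accepted non-canonical proof is at most
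$$\sum_{l=1}^JD\,2^{\ell_1+\dots+\ell_{l-1}}\,2^{-\ell_l^c}=o(1).$$
Here we used $\ell_{l-1}=O(\ell_l^{c/2})$.

We therefore decide satisfiability with bounded error in time $2^{(1-\eta)\nu+O((C+1)\nu/J)}\mathrm{poly}(\nu)$. For large $J$ this is $O(2^{(1-\eta/2)\nu})$ for every clause width, contradicting Assumption 1. ∎
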